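# Time-Varying Gaussian Process Bandits: Learning the Whole Prior at the Static Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In time-varying Bayesian optimisation, regret grows linearly even when the Gaussian process prior is known. Existing bounds for an unknown prior therefore do not show how much is lost by not knowing it. We measure this loss directly, as the excess regret over the Bayes-optimal policy for the true prior. For time-stationary priors with exponentially decaying correlations on a fixed domain, we give an algorithm with excess regret $\tilde O(\sqrt{T\Gamma})$. Here $\Gamma$ is a static information gain that describes the possible mean and covariance functions, and no finite list of candidate priors is needed. The bound is $\tilde O(\sqrt T)$ when a radial spatial kernel and a temporal kernel are both unknown. It gives the minimax rate $\tilde\Theta(N\sqrt T)$ for $N$ arbitrarily correlated arms, and the minimax rate $\tilde\Theta(T^{(\nu+d)/(2\nu+d)})$ when the mean and covariance are only known to have Matérn-$\nu$ smoothness. The last rate is that of optimising one fixed function. The results are statistical: the algorithm uses exact planning.

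## 1 INTRODUCTION

Bayesian optimisation (BO) is often applied to objectives that drift while they are being optimised. The usual model is a Gaussian process (GP) over space and time (Bogunovic et al., 2016). Its prior determines how far an observation generalises and how long it stays useful. In practice neither is known.

Ziomek et al. (2025) study this problem when the true prior belongs to a finite set $\mathcal U$. Their algorithm, PE-GP-UCB, has regret $\tilde O(\sqrt{|\mathcal U|T\max_p\gamma_T^p})$, where $\gamma_T^p$ is the information gain of prior $p$. They identify two limitations: the dependence on $|\mathcal U|$, and an over-optimism that rules out priors differing only in outputscale.

There is also a more basic difficulty. When the objective keeps changing, $\gamma_T^p$ is linear in $T$, and so is the regret of every algorithm, including those that know the prior. A bound of this kind cannot tell us whether an unknown prior has a permanent cost.

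We therefore compare the learner with the best policy that knows the prior. This policy tracks the objective, uses its whole history and plans ahead. We show that it can be matched up to a sublinear term, even over nonparametric classes of priors, and we find the optimal order of that term for three classes. The bound does not involve the number of priors or their information gains.

The proof has two parts. First, a Gaussian learner cannot stockpile information: under any sampling rule, the entire past is worth only a bounded amount of future reward. This lets us work in episodes. Second, we estimate the true prior's predictions from data collected by nearly optimal policies. These predictions are nonlinear in the prior and the data are adaptive, yet we obtain confidence intervals as narrow as those of fixed-design linear regression.

**Related Work on time-varying GP bandits.** Bogunovic et al. (2016) introduced the model with forgetting rate $\varepsilon$ and proved a regret lower bound of order $\varepsilon T$. For a known squared exponential prior, Mandl and Kekkonen (2026) obtain regret $\tilde O(\varepsilon^{1/4})$ per round. Sandberg and Chehreghani (2025) analyse Thompson sampling with finitely many priors and a static objective. To our knowledge, no earlier work gives a rate of convergence to the Bayes-optimal policy for a time-varying GP bandit with unknown prior.

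**Related Work on restless bandits.** Our benchmark is that of Ortner et al. (2014), who obtain $\tilde O(\sqrt T)$ regret for independent finite Markov chains whose states are seen when played. For a finite hidden chain, Zhou et al. (2021) obtain $\tilde O(T^{2/3})$. For mixing processes, Grünewälder and Khaleghi (2019) and Khaleghi (2024) compete with a fixed action, which leaves a linear gap to the optimal policy. Gornet and Sinopoli (2024) and Trella et al. (2024) learn one-step predictors for linear Gaussian dynamics, but do not compete with a policy that plans.

**Related Work on design and estimation.** We take the idea of eliminating priors by their predictions from Ziomek et al. (2025). Static $\sqrt{T\gamma_T}$ bounds are due to Valko et al. (2013), and were obtained through optimal design by Camilleri et al. (2021). Designs over policies appear in Wagenmaker and Jamieson (2022). Our regression weights are a variant of those of Deshpande et al. (2018). Evaluating a Taylor expansion at independent estimates is a device from functional estimation (Koltchinskii and Li, 2023).

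## 2 PROBLEM STATEMENT

In each round $t\in[T]$ we query $x_t\in\mathcal X$ and observe $y_t=f(x_t,t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,1)$. Any other known noise level reduces to this by rescaling. The function $f$ is drawn from an unknown prior $p^\star$ in a known class $\mathcal U$, which may be infinite-dimensional. Each $p\in\mathcal U$ is a GP that is stationary in time, with moments

$$m^p(x)=\mathbb E_pf(x,t),\qquad c^p_h(x,x')=\operatorname{Cov}_p\big(f(x,t),f(x',t+h)\big),\quad h\ge0 .$$

Write $J^p_n(\pi)=\mathbb E^\pi_p\sum_{t\le n}y_t$ for the expected reward of a policy $\pi$, and $V_n^p=\sup_\pi J_n^p(\pi)$. The **excess regret** is

$$\mathcal E_T=V_T^{p^\star}-J_T^{p^\star}(\pi).$$

If the usual regret $R_T=\sum_t(\max_xf(x,t)-f(x_t,t))$ is integrable, then $\mathcal E_T=\mathbb E^\pi R_T-\inf_{\pi'}\mathbb E^{\pi'}R_T$.

**Assumption 2.1.** There are $B,\tau\ge1$ such that $|m^p|\le B$ and $|c_h^p|\le Be^{-h/\tau}$ for all $p\in\mathcal U$ and $h\ge0$.

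The standard temporal kernel $(1-\varepsilon)^{h/2}$ corresponds to $\tau=2/\varepsilon$. We do not require separability, spatial stationarity or a Markov property.

**Assumption 2.2.** There are kernels $k_1$ on $\mathcal X$ and $k_2$ on $\mathcal X^2$, bounded by some $\kappa\ge3$, whose RKHS norms satisfy $\|m^p\|_{k_1}\le1$ and $\|c_h^p\|_{k_2}\le1$ for all $p$ and $h$.

These kernels describe our uncertainty about the prior, and on a finite domain they always exist. For a kernel $k$ with feature map $\varphi$, let

$$\gamma_T(k)=\sup_\lambda\tfrac12\log\det\big(I+T\,\mathbb E_\lambda[\varphi\varphi^\top]\big),$$

where $\lambda$ ranges over finitely supported distributions. This is the maximum information gain (MIG) of Srinivas et al. (2010), with fractional designs allowed. Put $\Gamma=1+\gamma_T(k_1)+\gamma_T(k_2)$.

**Gaussian Process Model.** Under $p$, given the data $\mathcal D_{t-1}$ and the query $x_t$, we have $y_t\sim\mathcal N(\mu_t^p,v_t^p)$ with

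$$\mu_t^p=m^p(x_t)+\mathbf c^\top(I+\mathbf C)^{-1}(\mathbf y-\mathbf m),\qquad v_t^p=1+c_0^p(x_t,x_t)-\mathbf c^\top(I+\mathbf C)^{-1}\mathbf c.\tag{1}$$

Here $\mathbf m$ and $\mathbf C$ are the prior mean and covariance of $f$ at the past queries, and $\mathbf c$ holds their covariances with $f(x_t,t)$. The formulas remain valid for adaptive queries. We compare two priors through

$$d_t(p,q)=|\mu_t^p-\mu_t^q|+\big|\sqrt{v_t^p}-\sqrt{v_t^q}\big|.$$

**Notation.** The domain is finite unless stated otherwise. Let $\ell=B\tau\log(\kappa|\mathcal X|T)$. We write $a\lesssim b$ if $a\le C\ell^Cb$ for a universal constant $C$, and $\|v\|_S^2=v^\top Sv$.

## 3 PRELIMINARIES

We use three standard facts.

**Fact 3.1 (optimal design).** Let $S\succeq I$ and $G_1,\dots,G_N\succeq0$. If a distribution $\omega$ maximises $\log\det\Lambda$, where $\Lambda=S+n\sum_i\omega_iG_i$, then $\operatorname{tr}(\Lambda^{-1}G_i)\le n^{-1}\log\det\Lambda$ for all $i$.

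Indeed, first-order optimality gives $n\operatorname{tr}(\Lambda^{-1}G_i)\le\operatorname{tr}(I-\Lambda^{-1}S)\le\operatorname{tr}(I-\Lambda^{-1})\le\log\det\Lambda$.

**Fact 3.2 (concentration).** A centred variable $\xi$ of sub-exponential norm at most $b$ satisfies $\mathbb Ee^{a\xi}\le e^{Ca^2b^2}$ for $|a|\le1/(Cb)$ (Vershynin, 2018, Proposition 2.7.1). Suppose this holds for each $\xi_i$ conditionally on the past, and that predictable weights satisfy $\sum_iw_i^2\le\sigma^2$ for a fixed $\sigma$. Then Chernoff's method gives $|\sum_iw_i\xi_i|\le C'b\sigma\log(2/\delta)$ with probability at least $1-\delta$.

**Fact 3.3 (Cauchy's inequality and polarisation; Mujica, 1986).** Let $F$ be holomorphic and bounded by $\bar F$ on $\{\|z\|_\infty<R\}\subset\mathbb C^n$. Then $F(z)=\sum_{r\ge0}F^{(r)}(z,\dots,z)$, where the symmetric $r$-linear forms $F^{(r)}$ satisfy

$$|F^{(r)}(z_1,\dots,z_r)|\le\bar F\,(e/R)^r\prod_k\|z_k\|_\infty .$$

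## 4 PRIOR ELIMINATION WITH PLANNING

Estimating the prior and then committing to it leads to a $T^{2/3}$ bound. To do better we must learn while playing well. A good policy chooses its queries from recent observations, so sample covariances along its path are biased. We instead estimate the predictions (1), and only where the optimal policies of the surviving priors need them.

We may take $\mathcal U$ to be finite. Our bound does not depend on its size, and expected rewards are continuous in the moments uniformly over policies (Section A), so a sufficiently fine net suffices. Set

$$\rho=(\kappa|\mathcal X|T)^{-10},\quad\alpha=\frac1{16B\tau^2},\quad H=\Big\lceil\frac{\log(1/\rho)}\alpha\Big\rceil,\quad K=\lceil\log_2(1/\rho)\rceil,$$

$$L=\big\lceil\sqrt{T/\Gamma}\big\rceil,\quad n_0=\lceil M\Gamma L\rceil,\quad\eta=\frac{\beta_0}{\sqrt{ML}},\quad Y=B+\sqrt{2(B+1)\log(2|\mathcal X|T/\rho)}.$$

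The integers $s,\beta_0,M,\beta\lesssim1$ are fixed in the proof, in this order.

**Episodes.** Time is divided into segments. Consecutive segments are separated by $H$ idle rounds, in which we query a fixed point and discard the result. An *episode* is a segment of $L$ rounds in which a policy is run from an empty history. Let $\pi^p$ be the optimal $L$-round policy for $p$ given by backward induction.

**Moments.** Let $\mathcal Q$ consist of the points $x$, the triples $(0,x,x)$, and the triples $(h,x,x')$ with $1\le h\le H$. For $u\in\mathcal Q$, let $\theta^p(u)$ be the corresponding value $m^p(x)$ or $c_h^p(x,x')$. Take the direct sum of the feature space of $k_1$ and $H+1$ copies of that of $k_2$. Then

$$\theta^p(u)=\langle\theta^p,\psi(u)\rangle,\qquad\|\theta^p\|_2^2\le H+2 .$$

Write $\|\theta\|_\infty=\max_u|\langle\theta,\psi(u)\rangle|$ and $\Psi(\lambda)=\int\psi\psi^\top d\lambda$. Let $\lambda_0$ be the distribution on $\mathcal Q$ maximising $\log\det S_0$, where $S_0=I+n_0\Psi(\lambda_0)$.

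**Windows.** A round is *regular* if all earlier observations in its episode lie in $[-Y,Y]$. Its *window* $z$ records the current query and the previous $H$ queries and observations of the episode, or all of them if there are fewer. The observations are rounded towards zero to multiples of $\rho$.

Let $F_{z,1}(\theta)$ and $F_{z,2}(\theta)$ be the predictive moments $\mu$ and $\mu^2+v$ that (1) gives for this window and moment vector $\theta$. The pairs $\zeta=(z,a)$ form a set $\mathcal Z$ with $\log|\mathcal Z|\lesssim1$. Each $F_\zeta$ depends only on a set $Q_\zeta\subset\mathcal Q$ of at most $(H+2)^2$ moments. A regular round supplies two *samples*, with indices $\zeta_i=(z,a)$ and outputs $o_i=y_t^a$ for $a=1,2$.

**Weights.** Suppose vectors $\phi_i$ arrive in batches $b=1,\dots,sn$, and put $G_b=\sum_{i\in b}\phi_i\phi_i^\top$. The $(S,\Lambda,n)$-*weights* of a target vector $\phi$ are given by $\chi_0=\phi$ and

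$$w_i=\phi_i^\top\Lambda^{-1}\chi_{b-1}\quad(i\in b),\qquad\chi_b=\chi_{b-1}-(G_b+S/n)\Lambda^{-1}\chi_{b-1}.\tag{2}$$

They are linear in $\phi$. Unlike least-squares weights, each is known before the corresponding output is seen.

**Surveys.** A *probe* of $(h,x,x')$ uses two segments of $H+1$ rounds. Segment $i$ observes $y^{(i)}$ at $x$ and, $h$ rounds later, $\bar y^{(i)}$ at $x'$. For $h=0$ these are the same observation. The output is

$$\tfrac12(y^{(1)}-y^{(2)})(\bar y^{(1)}-\bar y^{(2)})-\mathbf 1\{h=0\}.$$

A probe of $x$ takes the same time and outputs $y^{(1)}$.

Survey($\lambda$) probes $2sn_0$ independent draws $u_i\sim(\lambda_0+\lambda)/2$ and treats each $\psi(u_i)$ as a batch. Put $S_\lambda=S_0+n_0\Psi(\lambda)$. The survey returns the vector $\hat\theta$ for which $\langle\phi,\hat\theta\rangle$ is the sum of the outputs under the $(I,S_\lambda,2n_0)$-weights of $\phi$.

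---

**Algorithm 1: PE-Plan**

1. Let $\hat\theta=\text{Survey}(\lambda_0)$ and $\mathcal U_1=\{p\in\mathcal U:\|\theta^p-\hat\theta\|_\infty\le\eta\}$. Pick a pilot prior $p_0\in\mathcal U_1$ and put $\theta_0=\theta^{p_0}$.
2. Let $F_\zeta^{(r)}$ be the Taylor forms of $F_\zeta$ at $\theta_0$, and let $\phi_\zeta=\sum_{u\in Q_\zeta}\partial_uF_\zeta(\theta_0)\psi(u)$. For an episode write $G=\sum_i\phi_{\zeta_i}\phi_{\zeta_i}^\top$, and let $\bar G_p=\mathbb E_{p_0}^{\pi^p}G$.
3. For phases $j=1,2,\dots$, with $n=2^j$, until time runs out:
   - **Design.** Choose a distribution $\omega$ on $\mathcal U_j$ maximising $\log\det\Lambda$, where $\Lambda=S_0+n\sum_p\omega_p\bar G_p$. Put $\sigma_\zeta=\|\phi_\zeta\|_{\Lambda^{-1}}$.
   - **Play.** Run $sn$ episodes, each using $\pi^p$ for a fresh $p\sim\omega$. Collect the samples $(\zeta_i,o_i)$.
   - **Survey.** Let $\lambda$ be the law of $u$ for a uniformly chosen pair $(i,u)$ with $u\in Q_{\zeta_i}$. Run Survey($\lambda$) $K$ times to get $\hat\theta_1,\dots,\hat\theta_K$.
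   - **Estimate.** For each $\zeta\in\mathcal Z$, let $w$ be the $(S_0,\Lambda,n)$-weights of $\phi_\zeta$, with episodes as batches. Set
   $$\tilde F_\zeta=\sum_{r=0}^KF_\zeta^{(r)}(\hat\theta_1-\theta_0,\dots,\hat\theta_r-\theta_0),\qquad\hat F_\zeta=\tilde F_\zeta+\sum_iw_i(o_i-\tilde F_{\zeta_i}).\tag{3}$$
   - **Eliminate.** Let $\mathcal U_{j+1}=\{p\in\mathcal U_j:|F_\zeta(\theta^p)-\hat F_\zeta|\le\beta(\sigma_\zeta+1/L)\text{ for all }\zeta\}$.

If a set of priors comes out empty, the previous set is kept.

---

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. There is a universal constant $C$ such that, for suitable $s,\beta_0,M,\beta$:*

*(A) If $|\mathcal X|<\infty$, then for every $p^\star\in\mathcal U$, Algorithm 1 satisfies*

$$\mathcal E_T\le C\big(B\tau\log(\kappa|\mathcal X|T)\big)^C\sqrt{T\Gamma}.$$

*(B) Let $\mathcal X=[0,1]^d$, and let all $m^p$ and $c_h^p$ be Hölder continuous with a common known exponent and constant. Run Algorithm 1 on a uniform grid $\mathcal X'$ of suitable mesh $(2dT)^{-O(1)}$. Then the same bound holds with $|\mathcal X'|$ in place of $|\mathcal X|$, and Assumption 2.2 is needed only on the grid.*

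## 5 PROOF OF THE REGRET BOUND

The proof rests on four lemmas, which are proved in the Supplementary Material. The first contains the consequences of Gaussianity that make episodes possible.

**Lemma 5.1.** *For all $p,q\in\mathcal U$:*

- *(a) $\mathbb E_p^\pi|y_t|\lesssim1$ for every policy and round.*
- *(b) $V^p_{n_1+n_2}-V^p_{n_1}-V^p_{n_2}\lesssim1$.*
- *(c) $|V_L^p-J_L^q(\pi^p)|\lesssim\mathbb E_q^{\pi^p}\sum_{t\le L}d_t(p,q)$.*
- *(d) Giving each segment an independent copy of $f$ changes the algorithm's expected reward by $\lesssim1$.*

By (d), we treat the segments as independent. We also assume $\Gamma\le T$ and $n_0\le T$, since otherwise the theorem follows from (a). Until the final summation, the factors hidden by $\lesssim$ do not depend on $M$. "For large $M$" means for $M\ge C\ell^C$ with a suitable universal $C$.

**Lemma 5.2.** *Under any $p\in\mathcal U$ and any policy, all rounds of an episode are regular with probability at least $1-\rho$. On a regular round with window $z$, we have $|\mu_t^p|\lesssim1$, the moment $\mathbb E_p[y_t^a\mid\mathcal D_{t-1},x_t]$ differs from $F_{z,a}(\theta^p)$ by $\lesssim\rho\sqrt T$, and*

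$$d_t(p,q)\lesssim\sum_{a=1,2}|F_{z,a}(\theta^p)-F_{z,a}(\theta^q)|+\rho\sqrt T.\tag{4}$$

*The Taylor series of $F_\zeta$ converges to it when $\|\theta-\theta_0\|_\infty<1/(2H)$. Uniformly in $r$,*

$$|F_\zeta^{(r)}(\Delta_1,\dots,\Delta_r)|\lesssim(2eH)^r\prod_k\|\Delta_k\|_\infty.\tag{5}$$

**Lemma 5.3.** *Let $\Lambda\succeq S\succeq I$ and $n\ge2$. Suppose that $G_b\preceq\Lambda/2$ and $\Lambda\preceq2(S+n\mathbb E[G_b\mid\text{earlier batches}])$ for every batch. Then the weights (2) satisfy $\|w\|_2\le\|\phi\|_{\Lambda^{-1}}$. With probability at least $1-\|\Lambda\|e^{-s/2}$,*

$$\Big\|\phi-\sum_iw_i\phi_i\Big\|_{S^{-1}}\le(1+\sqrt s)\|\phi\|_{\Lambda^{-1}}.$$

The last lemma says that the pilot simulates whole episodes up to a constant factor, for every policy.

**Lemma 5.4.** *Let $M$ be large, and let $p,q\in\mathcal U$ have moment vectors within $2\eta$ of $\theta_0$ in $\|\cdot\|_\infty$. For every policy $\pi$ and every function $g\ge0$ of an episode,*

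$$\mathbb E_q^\pi g\le2\,\mathbb E_p^\pi g+4\rho\sup g .$$

**Expressing the designs in terms of MIG.** If a measure $\lambda$ on $\mathcal Q$ has mass $\lesssim T$, then $\log\det(I+\Psi(\lambda))\lesssim\Gamma$. This holds because $\Psi(\lambda)$ is block diagonal with $H+2$ blocks, and $\log\det(I+cA)\le c\log\det(I+A)$ for $c\ge1$.

By (5), $\sum_u|\partial_uF_\zeta(\theta_0)|\lesssim1$. Together with Fact 3.1 this gives

$$\|\psi(u)\|^2_{S_0^{-1}}\lesssim\frac1{ML},\qquad\|\phi_\zeta\|^2_{S_0^{-1}}\lesssim\frac1{ML}.\tag{6}$$

For large $M$ both quantities are at most $1/(4L)$. Every episode then has $\operatorname{tr}(S_0^{-1}G)\le1/2$, and hence $G\preceq S_0/2$.

By Cauchy–Schwarz, $\phi_\zeta\phi_\zeta^\top\preceq\Psi(\lambda)$ for a measure of mass $\lesssim1$. A completed phase has $nL\le T$, so $\log\det\Lambda\lesssim\Gamma$. Fact 3.1 now yields

$$\operatorname{tr}(\Lambda^{-1}\bar G_p)\lesssim\Gamma/n\qquad\text{for all }p\in\mathcal U_j.\tag{7}$$

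**Accuracy of surveys.** Put $\delta=\rho/(|\mathcal Q|+|\mathcal Z|)$. The matrices $S_\lambda$, and the matrices $\Lambda$ of completed phases, have norm $\lesssim\kappa T$. We can therefore choose $s\lesssim1$ so that Lemma 5.3 fails with probability at most $\delta$.

A probe of $u$ has mean $\theta^\star(u)$, where $\theta^\star=\theta^{p^\star}$. Its error $\xi_i$ has sub-exponential norm $\lesssim1$. For any $\phi$ fixed before the survey,

$$\langle\phi,\hat\theta-\theta^\star\rangle=\sum_iw_i\xi_i-\Big\langle\phi-\sum_iw_i\psi(u_i),\theta^\star\Big\rangle.$$

Lemma 5.3 applies because of (6) and the identity $S_\lambda=I+2n_0\mathbb EG_b$. With Fact 3.2, we get, with probability at least $1-2\delta$,

$$|\langle\phi,\hat\theta-\theta^\star\rangle|\lesssim\|\phi\|_{S_\lambda^{-1}}\le\|\phi\|_{S_0^{-1}}.\tag{8}$$

Taking $\phi=\psi(u)$ shows that every survey has $\|\hat\theta-\theta^\star\|_\infty\le\eta$, for a suitable $\beta_0\lesssim1$. In particular, $p^\star\in\mathcal U_1$.

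In total we invoke (8), Lemma 5.3 and Fact 3.2 at most $O((|\mathcal Q|+|\mathcal Z|)K\log(2T))$ times. The probability that any of them fails is $\lesssim\rho$, and we work on the event that none does.

**Preservation of $p^\star$.** We show that in every completed phase

$$|\hat F_\zeta-F_\zeta(\theta^\star)|\lesssim\sigma_\zeta+1/L\qquad\text{for all }\zeta\in\mathcal Z.\tag{9}$$

Fix $\zeta$ and condition on the history before the phase. Lemma 5.4 with $g=v^\top Gv$, for each vector $v$, gives $\sum_p\omega_p\bar G_p\preceq2\mathbb EG_b+2\rho S_0$. Here the expectation is under $p^\star$. Hence $\Lambda\preceq2(S_0+n\mathbb EG_b)$, and Lemma 5.3 gives

$$\|w\|_2\le\sigma_\zeta,\qquad\Big\|\phi_\zeta-\sum_iw_i\phi_{\zeta_i}\Big\|_{S_0^{-1}}\lesssim\sigma_\zeta.\tag{10}$$

There are at most $2T$ samples and $\sigma_\zeta\le1$, so $\|w\|_1\le\sqrt{2T}$.

Put $\Delta=\theta^\star-\theta_0$ and $e_k=\hat\theta_k-\theta^\star$. For large $M$ we have $12eH\eta\le1$. By (5), the Taylor terms of $F_\zeta(\theta^\star)$ beyond order $K$ then sum to $\lesssim\rho$ in absolute value. Replace the arguments of the remaining terms one at a time. Up to an error $\lesssim\rho$, this gives

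$$\tilde F_\zeta-F_\zeta(\theta^\star)=\langle\phi_\zeta,e_1\rangle+\sum_{k=1}^Kb_{\zeta,k}(e_k),$$

where

$$b_{\zeta,k}(\cdot)=\sum_{r=\max(2,k)}^KF_\zeta^{(r)}(\Delta+e_1,\dots,\Delta+e_{k-1},\,\cdot\,,\Delta,\dots,\Delta).$$

The linear form $b_{\zeta,k}$ is determined before survey $k$ is run. Each of its fixed arguments has norm at most $3\eta$. By (5), its coefficients satisfy $\sum_{u\in Q_\zeta}|b_{\zeta,k,u}|\lesssim\eta$. The same statements hold for every $\zeta_i$.

Substituting into (3), the error $\hat F_\zeta-F_\zeta(\theta^\star)$ equals, up to $\lesssim\rho\sqrt T$,

$$\sum_iw_i\big(o_i-F_{\zeta_i}(\theta^\star)\big)+\Big\langle\phi_\zeta-\sum_iw_i\phi_{\zeta_i},e_1\Big\rangle+\sum_kb_{\zeta,k}(e_k)-\sum_k\sum_iw_ib_{\zeta_i,k}(e_k).$$

We bound the four terms in absolute value.

1. The weights are predictable. By Lemma 5.2, each output has conditional bias $\lesssim\rho\sqrt T$ and sub-exponential norm $\lesssim1$. Fact 3.2, applied separately for $a=1$ and $a=2$, bounds the first term by $\lesssim\sigma_\zeta+\rho T$.
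2. The surveys are run after the episodes. So (8) and (10) bound the second term by $\lesssim\sigma_\zeta$.
3. The third term is $\lesssim\eta^2\lesssim1/L$.
4. The fourth term is $\sum_k\langle g_k,e_k\rangle$, where $g_k=\sum_{(i,u)}w_ib_{\zeta_i,k,u}\psi(u)$ is determined before survey $k$. Let $N'\lesssim T$ be the number of pairs $(i,u)$. The choice of $\lambda$ gives $S_\lambda\succeq(n_0/N')\sum_{(i,u)}\psi(u)\psi(u)^\top$. By Cauchy–Schwarz,
$$\|g_k\|^2_{S_\lambda^{-1}}\le\frac{N'}{n_0}\sum_{(i,u)}w_i^2b_{\zeta_i,k,u}^2\lesssim\frac T{\Gamma L}\,\eta^2\sigma_\zeta^2\lesssim\sigma_\zeta^2,$$
because $L^2\ge T/\Gamma$. By (8), this term is also $\lesssim\sigma_\zeta$.

This proves (9). Choosing $\beta$ at least as large as its hidden factor ensures that $p^\star$ is never eliminated.

**Bound on the regret of one episode.** Let $p,q\in\mathcal U_{j+1}$. By the elimination rule and (4), a regular round has $d_t(p,q)\lesssim\sigma_{z,1}+\sigma_{z,2}+1/L$. By Lemma 5.4 and (7),

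$$\mathbb E_q^{\pi^p}\sum_i\sigma_{\zeta_i}^2=\mathbb E_q^{\pi^p}\operatorname{tr}(\Lambda^{-1}G)\le2\operatorname{tr}(\Lambda^{-1}\bar G_p)+2\rho\lesssim\Gamma/2^j.$$

On any round, (1) gives $d_t\lesssim\sqrt L+\|\mathbf y\|_2$, so $\mathbb E_qd_t^2\lesssim L$. Irregular rounds therefore contribute $\lesssim L^{3/2}\sqrt\rho\le1$ to $\mathbb E_q\sum_td_t$. Lemma 5.1(c) and Cauchy–Schwarz give

$$|V_L^p-J_L^q(\pi^p)|\lesssim\sqrt{L\Gamma/2^j}+1.$$

Apply this to the pairs $(p,p^\star)$ and $(p^\star,p)$. Since $J_L^p(\pi^{p^\star})\le V_L^p$,

$$V_L^{p^\star}-J_L^{p^\star}(\pi^p)\le\big[V_L^{p^\star}-J_L^p(\pi^{p^\star})\big]+\big[V_L^p-J_L^{p^\star}(\pi^p)\big]\lesssim\sqrt{L\Gamma/2^j}+1.\tag{11}$$

**Bound on cumulative regret.** We now fix $M\lesssim1$. The number $N_e\le T/L$ of complete episodes is deterministic. Idle rounds, surveys and one unfinished episode occupy

$$T-N_eL\lesssim T/L+n_0+L\lesssim\sqrt{T\Gamma}$$

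rounds. By Lemma 5.1(a) and (b), $V_T^{p^\star}-N_eV_L^{p^\star}\lesssim\sqrt{T\Gamma}$. By (a), the algorithm's expected reward outside complete episodes is also $\lesssim\sqrt{T\Gamma}$ in absolute value.

The first phase loses $\lesssim L$, and the failure event costs $\lesssim\rho T$. Phase $j+1$ has at most $s2^{j+1}$ episodes and starts only if $2^jL\le T$. Summing (11),

$$\mathcal E_T\lesssim\sqrt{T\Gamma}+\sum_{j:\,2^jL\le T}\big(\sqrt{2^jL\Gamma}+2^j\big)\lesssim\sqrt{T\Gamma}.$$

This proves (A).

**Differences in the continuous case.** Choose the grid so that rounding the queries changes every moment by at most $T^{-4}$. Section A shows that restricting to this grid lowers $V_T^{p^\star}$ by $\lesssim1$. Part (B) then follows from (A). ∎

## 6 DISCUSSION

The following corollary evaluates the bound for four classes. The notation $\tilde O$ hides logarithms and polynomial factors in $B$ and $\tau$.

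**Corollary 6.1.** *Under Assumption 2.1, Algorithm 1 has the following guarantees.*

1. ***Unknown radial kernel.*** *On $[0,1]^d$, suppose that the mean is an unknown constant and $c_h(x,x')=\int_{[0,\infty)}e^{-a\|x-x'\|^2}d\omega_h(a)$, for unknown signed measures $\omega_h$ of total variation at most $B$. Under the Hölder condition of Theorem 4.1(B), $\mathcal E_T=\tilde O(\operatorname{poly}(d)\sqrt T)$.*
2. ***Unknown smooth prior.*** *Fix a Matérn-$\nu$ kernel $k$ of unit variance on $[0,1]^d$, with any $\nu>0$. If $\|m\|_k\le B$ and $\|c_h\|_{k\otimes k}\le B$ for all $h$, then $\mathcal E_T=\tilde O(T^{(\nu+d)/(2\nu+d)})$.*
3. ***Arbitrary prior on $N$ arms.*** *With no further assumption, $\mathcal E_T=\tilde O(N\sqrt T)$.*
4. ***Finitely many candidates.*** *On a finite domain, $\mathcal E_T=\tilde O(\sqrt{|\mathcal U|T})$.*

The first class contains squared exponential, Matérn and rational quadratic kernels, multiplied by any exponentially decaying temporal kernel. Smoothness, lengthscale, outputscale and dynamics may all be unknown. For squared exponential candidates with forgetting rate $\varepsilon$, the bound for PE-GP-UCB has leading term $\sqrt{|\mathcal U|}\,\varepsilon^{1/6}T$. Ours reads

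$$\mathbb ER_T\le\inf_\pi\mathbb E^\pi R_T+\tilde O\big(\operatorname{poly}(d,1/\varepsilon)\sqrt T\big).$$

Every known-prior bound on expected regret thus transfers to the unknown-prior problem with its linear term unchanged.

The second class makes no structural assumption in space. Its covariance condition holds, for instance, whenever $\mathbb E\|f(\cdot,t)-m\|_k^2\le B$.

The last three rates are optimal, and the dependence on $\tau$ cannot be removed.

**Theorem 6.2.** *For every algorithm:*

- *(a) Some prior in the second class has $\mathcal E_T=\Omega(T^{(\nu+d)/(2\nu+d)})$. For each size $2\le|\mathcal U|\le T$, there is a fixed class of that size on which the worst-case excess regret is $\Omega(\sqrt{|\mathcal U|T})$.*
- *(b) If $N\ge25$ and $T\ge N^2$, some zero-mean prior on $N$ arms with $B=\tau=1$ has $\mathcal E_T\ge N\sqrt T/2500$.*
- *(c) For even $T$, one of two fixed zero-mean priors on three arms, with $B=1$ and $\tau=T$, has $\mathcal E_T\ge T/30$.*

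Part (b) shows that pairs of points are the right objects to count. Unknown dynamics raise the static rate $\sqrt{NT}$ to $\sqrt{N^2T}$. For Matérn kernels, passing from $k$ to $k\otimes k$ leaves the exponent of the MIG unchanged. This is why learning a smooth spatio-temporal prior has the same minimax exponent as optimising a single function.

## 7 CONCLUSIONS

For time-stationary GP bandits with exponentially decaying correlations, an unknown prior has no permanent cost. Its total cost is bounded by the static kernel bandit rate for its moments, and this bound is minimax optimal for the smooth, finite-arm and finite-candidate classes.

The result has three limitations. PE-Plan needs exact planning and optimisation over the class of priors, so we make no claim of computational efficiency. The power of $\tau$ is not optimised. Finally, unlike PE-GP-UCB, our analysis needs a fixed domain and time-stationary priors.

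# Supplementary Materials

## A Proof of Lemma 5.1 and of the Discretisation Step

**Conditional covariances decay.** Fix one query at each of finitely many times. Let $A$ be the covariance matrix of the observations. Let $A^{\mathcal I}$ be their covariance conditional on the observations at times $\mathcal I$. Row sums give $I\preceq A\preceq4B\tau I$.

We use the conjugation argument of Combes and Thomas (1973). Let $E=\operatorname{diag}(e^{\alpha t})$ and $\tilde A=EAE^{-1}$. With $h=|t-t'|$,

$$|\tilde A_{tt'}-A_{tt'}|\le Be^{-h/\tau}(e^{\alpha h}-1)\le B\alpha he^{-h/(2\tau)}.$$

Row and column sums give $\|\tilde A-A\|\le8B\alpha\tau^2=1/2$. Hence $\|\tilde A\|\le5B\tau$ and $\|(\tilde A_{\mathcal I\mathcal I})^{-1}\|\le2$. The matrix

$$EA^{\mathcal I}E^{-1}=\tilde A-\tilde A_{\cdot\mathcal I}(\tilde A_{\mathcal I\mathcal I})^{-1}\tilde A_{\mathcal I\cdot}$$

therefore has norm at most $55B^2\tau^2$. By the symmetry of $A^{\mathcal I}$,

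$$|A^{\mathcal I}_{tt'}|\le55B^2\tau^2e^{-\alpha|t-t'|}.\tag{12}$$

Let $\mathcal J\subset(-\infty,t_0]$ be disjoint from $\mathcal I$, and let $t,t'>t_0$. By (12), $\|A^{\mathcal I}_{\mathcal Jt}\|_2\lesssim e^{-\alpha(t-t_0)}$. Also $A^{\mathcal I}_{\mathcal J\mathcal J}\succeq I$, and the residual $y_{\mathcal J}-\mathbb E[y_{\mathcal J}\mid y_{\mathcal I}]$ has norm at most $(1+\|A\|)\|(\mathbf y-\mathbf m)_{\mathcal I\cup\mathcal J}\|_2$. Conditioning further on $y_{\mathcal J}$ gives

$$|A^{\mathcal I\cup\mathcal J}_{tt'}-A^{\mathcal I}_{tt'}|\lesssim e^{-\alpha(t-t_0)},\tag{13}$$

$$\big|\mathbb E[y_t\mid y_{\mathcal I\cup\mathcal J}]-\mathbb E[y_t\mid y_{\mathcal I}]\big|\lesssim e^{-\alpha(t-t_0)}\|(\mathbf y-\mathbf m)_{\mathcal I\cup\mathcal J}\|_2.\tag{14}$$

**Part (a).** Under any policy, the innovation $\xi_t=(y_t-\mu_t)/\sqrt{v_t}$ is standard normal and independent of the past and of $x_t$. The Cholesky factorisation of $A$ gives

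$$y_t=m(x_t)+\sum_{i\le t}g_{ti}\xi_i,\qquad g_{ti}=A_{ti}^{[1,i)}\Big/\sqrt{A_{ii}^{[1,i)}}.\tag{15}$$

By (12), $|g_{ti}|\lesssim e^{-\alpha(t-i)}$ for every sequence of queries. This proves (a).

**Part (b).** Given the queries, observations and innovations determine each other. So any policy can be written as a rule that chooses $x_t$ from $\xi_1,\dots,\xi_{t-1}$ and private randomness.

Take such a rule for $n_1+n_2$ rounds. We build a policy for rounds $n_1+1,\dots,n_1+n_2$ that starts without data. It draws $\xi_1,\dots,\xi_{n_1}$ privately and then feeds its own innovations to the rule. The queries and innovations have the same joint law as before, so we couple them to be equal. The new observations are

$$y_t'=m(x_t)+\sum_{n_1<i\le t}g'_{ti}\xi_i,$$

where $g'_{ti}$ is defined as in (15), conditioning only on times in $(n_1,i)$.

By (13), the numerators of $g_{ti}$ and $g'_{ti}$ differ by $\lesssim e^{-\alpha(t-n_1)}$. Their denominators are at least one and differ by $\lesssim e^{-\alpha(i-n_1)}$. With (12), this gives $|g_{ti}-g'_{ti}|\lesssim e^{-\alpha(t-n_1)}$. Adding the terms with $i\le n_1$,

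$$\mathbb E|y_t-y_t'|\lesssim(1+t-n_1)e^{-\alpha(t-n_1)}.$$

The sum over $t>n_1$ is $\lesssim1$. The original rule earns at most $V_{n_1}$ in its first $n_1$ rounds. By stationarity, the new policy earns at most $V_{n_2}$. This proves (b).

**Part (c).** Let $W_t(\mathcal D_t)$ be the optimal expected reward under $p$ in rounds $t+1,\dots,L$. Changing $y_t$ by $\Delta$ leaves the posterior covariance unchanged. It shifts the posterior mean of $f(x,t')$ by $\Delta\operatorname{Cov}_p(f(x,t'),y_t\mid\mathcal D_{t-1})/v_t^p$. By (12), the shift is $\lesssim|\Delta|e^{-\alpha(t'-t)}$ in absolute value.

A policy for either posterior becomes a policy for the other by removing this known shift from its observations. Hence $y_t+W_t$ is Lipschitz in $y_t$, with constant $\lesssim1$.

The Bellman equation for $\pi^p$ holds at every history. Telescoping it gives

$$J_L^q(\pi^p)-V_L^p=\mathbb E_q^{\pi^p}\sum_{t\le L}(\mathbb E_q-\mathbb E_p)[y_t+W_t\mid\mathcal D_{t-1},x_t].$$

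Coupling the two predictive laws through one standard normal variable bounds each summand by $\lesssim d_t(p,q)$ in absolute value.

**Part (d).** Give every pair $(x,t)$ its own noise variable. Consider the table of noisy values at all points and all non-idle times. Its covariances $\Sigma$ and $\Sigma'$ in the two models are both $\succeq I$, and $\|\Sigma-\Sigma'\|_F\le B|\mathcal X|T\rho$.

For Gaussians with covariances $\succeq I$, the symmetrised Kullback–Leibler divergence is at most $\frac12\|\Sigma-\Sigma'\|_F^2$ plus the squared distance between the means. By Pinsker's inequality, the two tables are within total variation $B|\mathcal X|T\rho$.

The reward is bounded by the sum over times of the largest absolute entry, which has $L^2$ norm $\lesssim T$ in both models. By Cauchy–Schwarz, the expected rewards differ by $\lesssim T\sqrt{|\mathcal X|T\rho}\le1$. Idle rounds have the same expected reward in both models.

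The same argument shows that expected rewards are continuous in the moments, uniformly over policies.

**Discretisation.** Write a policy on $[0,1]^d$ as a rule acting on innovations. Round its queries to the grid, and feed it the innovations of the rounded queries. In (15), each mean changes by at most $T^{-4}$, and $A$ changes by at most $T^{-3}$ in Frobenius norm.

If $A=\mathbf g\mathbf g^\top$, then $X=\mathbf g^{-1}d\mathbf g$ is lower triangular and $X+X^\top=\mathbf g^{-1}(dA)\mathbf g^{-\top}$. So $\|d\mathbf g\|_F\le2\sqrt{B\tau}\|dA\|_F$ on the convex set $I\preceq A\preceq4B\tau I$. Each $g_{ti}$ therefore changes by $\lesssim T^{-3}$, and the expected reward changes by $\lesssim1$. ∎

## B Proof of Lemma 5.2

Every noisy value has mean in $[-B,B]$ and variance at most $B+1$. A union bound over $\mathcal X\times[L]$ gives the first claim.

On a regular round, apply (13) and (14), with $\mathcal I$ the past rounds in the window and $\mathcal J$ the earlier rounds of the episode. Dropping $\mathcal J$ changes the predictive mean and variance by $\lesssim\rho\sqrt T$. By (1), rounding changes the mean by $\lesssim\rho$, and $|F_\zeta(\theta^p)|\lesssim1$. This gives the claims about $\mu_t^p$ and the two moments. Inequality (4) follows because $v=\mathbb Ey^2-\mu^2$ and $v\ge1$.

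Finally, perturb the coordinates of $\theta_0$ in $Q_\zeta$ by complex numbers of modulus less than $1/(2H)$. The matrix $\mathbf C$ in (1) moves by at most $1/2$ in operator norm, so $\|(I+\mathbf C)^{-1}\|\le2$. Thus $F_\zeta$ is holomorphic on this polydisc, with $|F_\zeta|\lesssim1$. Fact 3.3 gives the remaining claims. ∎

## C Proof of Lemma 5.3

Put $P_b=G_b+S/n$ and $a_b=\Lambda^{-1}\chi_{b-1}$. Since $0\preceq P_b\preceq\Lambda$, we have $P_b\Lambda^{-1}P_b\preceq P_b$. Hence

$$\|\chi_b\|^2_{\Lambda^{-1}}\le\|\chi_{b-1}\|^2_{\Lambda^{-1}}-a_b^\top P_ba_b.$$

Summing over batches gives

$$\|w\|_2^2+\frac1n\sum_b\|a_b\|_S^2\le\|\phi\|^2_{\Lambda^{-1}}.\tag{16}$$

The conditional expectation of $P_b$ is $\succeq\Lambda/(2n)$, so $\mathbb E\|\chi_{sn}\|^2_{\Lambda^{-1}}\le e^{-s/2}\|\phi\|^2_{\Lambda^{-1}}$. Since $S^{-1}\preceq\|\Lambda\|\Lambda^{-1}$, Markov's inequality gives $\|\chi_{sn}\|_{S^{-1}}\le\|\phi\|_{\Lambda^{-1}}$ with the stated probability. By (2),

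$$\phi-\sum_iw_i\phi_i=\chi_{sn}+\frac1nS\sum_ba_b.$$

By Cauchy–Schwarz and (16), the last term has $S^{-1}$-norm at most $\sqrt s\|\phi\|_{\Lambda^{-1}}$. ∎

## D Proof of Lemma 5.4

By (4), (5) and $ML\le T$, every regular round has $d_t(p,q)\le\bar d$, for some $\bar d\lesssim(ML)^{-1/2}$. Under $q$, write $y_t=\mu_t^q+\sqrt{v_t^q}\,\xi$. Put $a=\sqrt{v_t^q/v_t^p}$ and $b=(\mu_t^q-\mu_t^p)/\sqrt{v_t^p}$, so that $|a-1|,|b|\le\bar d$. The log-likelihood ratio of $q$ to $p$ in this round is

$$\frac{a^2-1}2(\xi^2-1)+ab\,\xi+\Big(\frac{a^2-1}2-\log a+\frac{b^2}2\Big).$$

Its mean is $O(\bar d^2)$, and its centred part has sub-exponential norm $O(\bar d)$.

Let $\mathcal L$ be the product of the likelihood ratios over regular rounds. For large $M$, Fact 3.2 gives $\mathbb E_q\mathcal L^K\le\exp(CK^2L\bar d^2)\le e$. Hence $\mathbb P_q(\mathcal L>2)\le e\rho$.

When all rounds are regular, $\mathcal L$ is the likelihood ratio of the whole episode. The event that all rounds are regular and $\mathcal L\le2$ therefore contributes at most $2\mathbb E_pg$ to $\mathbb E_qg$. Its complement has $q$-probability at most $(1+e)\rho\le4\rho$. ∎

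## E Proof of Corollary 6.1

Let $P$ be an orthogonal projection of rank $r$. Suppose that $\|\varphi\|^2\le\kappa$ and that the residual satisfies $\|(I-P)\varphi\|^2\le\epsilon$ everywhere. Fischer's determinant inequality gives

$$2\gamma_T\le r\log(1+\kappa T)+T\epsilon.\tag{17}$$

**Radial kernels.** The nonzero squared distances on the grid fall into $n=O(\log(2dT))$ intervals $(2^{i-1},2^i]$. On interval $i$, write $\|x-x'\|^2=2^i(1-z)$ with $0\le z<1/2$. Then

$$e^{-a\|x-x'\|^2}=\sum_{j\ge0}\frac{e^{-a2^i}(a2^i)^j}{j!}z^j.$$

The coefficients are nonnegative and sum to one. Take as features the functions $z^j$ restricted to each interval, together with $\mathbf 1\{x=x'\}$. Every $c_h$ then has a coefficient vector of norm at most $B\sqrt{n+1}$. Multiply the features by this number to define $k_2$, and let $k_1=B^2$.

Discarding degrees above $j$ leaves a residual of at most $B^2(n+1)4^{-j}$. By (17), $\Gamma$ is polylogarithmic in $BdT$. Also $\log|\mathcal X'|=O(d\log(2dT))$.

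**Smooth priors.** Take $k_1=B^2k$ and $k_2=B^2k\otimes k$. The feature map $\varphi$ of $k$ is Hölder continuous, so Theorem 4.1(B) applies.

Let $P_i$ project onto the span of the features of the dyadic grid of mesh $2^{-i}$. The residual $\|(I-P_i)\varphi(x)\|^2$ is a noise-free posterior variance. It is $O(2^{-2i\nu})$, uniformly in $x$ (Kanagawa et al., 2018, Theorem 5.4). So the mutually orthogonal projections $D_0=P_0$ and $D_i=P_i-P_{i-1}$ have rank $O(2^{id})$ and satisfy $\|D_i\varphi\|^2=O(2^{-2i\nu})$.

For $k\otimes k$, the projection $\sum_{i+j\le n}D_i\otimes D_j$ has rank $O(n2^{nd})$ and residual $O(n2^{-2n\nu})$. For $k$, use $P_n$. Choosing $2^n\asymp T^{1/(2\nu+d)}$ in (17) gives $\Gamma=\tilde O(T^{d/(2\nu+d)})$.

**$N$ arms.** Let $k_1$ and $k_2$ be the identity kernels multiplied by $B^2N$ and $B^2N^2$. Their ranks are $N$ and $N^2$, so $\Gamma=\tilde O(N^2)$.

**Finitely many candidates.** Use the feature maps $(m^p(x))_p$ and $(c_h^p(x,x'))_{p,h}$. Each candidate moment function is a coordinate, so its norm is at most one. Keeping the lags $h=O(\tau\log(2B\tau|\mathcal U|T))$ leaves a residual of at most $1/T$. Hence $\Gamma=\tilde O(|\mathcal U|)$. ∎

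## F Proof of Theorem 6.2

**Part (a).** A prior with zero covariance is a fixed function, and $\mathcal E_T$ is then ordinary expected regret. The first claim is the lower bound $\Omega(T^{(\nu+d)/(2\nu+d)})$ for the Matérn RKHS ball under Gaussian noise (Scarlett et al., 2017, Theorem 2). The second is the $\Omega(\sqrt{NT})$ bound for $N$ Gaussian arms (Lattimore and Szepesvári, 2020, Theorem 15.2), whose proof uses a fixed family of $N$ mean vectors.

**Part (b).** Let $Z_t(x)$ be independent standard normal variables, and put $\Delta=N/(100\sqrt T)$. Under $P_0$, let $f(x,t)=Z_t(x)$. For $i\ne j$, the prior $P_{ij}$ differs only in that

$$f(j,t)=\sqrt{1-\Delta^2}\,Z_t(j)+\Delta Z_{t-1}(i).$$

Under $P_{ij}$, the predictive law of $y_t$ is $\mathcal N(\Delta y_{t-1}/2,\,2-\Delta^2/2)$ if $(x_{t-1},x_t)=(i,j)$. Otherwise it is $\mathcal N(0,2)$.

Consider the policy that plays $i$, except that it plays $j$ after each positive observation in an odd round. It shows that

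$$V_T\ge\lfloor T/2\rfloor\frac\Delta{2\sqrt\pi}\ge0.14\Delta T.$$

For a given algorithm, let $n_{ij}$ count the rounds with $(x_{t-1},x_t)=(i,j)$. Let $S_{ij}$ be the sum of $1+y_{t-1}^2$ over these rounds. Since $\sum_{i\ne j}\mathbb E_0S_{ij}\le3T$, some pair has $\mathbb E_0S_{ij}\le6T/N^2$. For this pair, the chain rule bounds the divergence between the laws of the data:

$$\operatorname{KL}(P_0\|P_{ij})\le\frac{\Delta^2}6\mathbb E_0S_{ij}\le10^{-4}.$$

By Pinsker's inequality, $\mathbb E_{ij}n_{ij}\le6T/N^2+0.01T\le0.02T$. Every observation of arm $i$ has conditional second moment 2. By Cauchy–Schwarz, the algorithm's expected reward is at most $\frac\Delta2\sqrt{0.02T\cdot2T}=0.1\Delta T$. Hence $\mathcal E_T\ge0.04\Delta T=N\sqrt T/2500$.

**Part (c).** Let $T=2n$. For $i\in\{1,2\}$, prior $i$ has $f(x,t)=Z_t(x)$ on arms 1 and 2, and

$$f(3,t)=\tfrac{\sqrt3}2Z_t(3)+\tfrac12Z_{t-n}(i).$$

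Assumption 2.1 holds because $1/2\le e^{-1/2}$. The predictive mean in round $t+n$ is $y_t/4$ if $(x_t,x_{t+n})=(i,3)$. All other predictive means are zero.

Let $N_i$ count the plays of arm $i$ in the first $n$ rounds. Any policy earns at most $\mathbb EN_i/(4\sqrt\pi)$ under prior $i$, while the informed policy earns $n/(4\sqrt\pi)$. The first $n$ rounds have the same law under both priors, so $\mathbb EN_i\le n/2$ for some $i$. For that prior, $\mathcal E_T\ge T/(16\sqrt\pi)\ge T/30$. ∎
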